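# Symmetric Maximizers of the Information Divergence from Hierarchical Models over Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Juríček asked which symmetric exponential families, in particular which hierarchical models, have a symmetric maximizer of the information divergence. The question is studied here for an arbitrary hierarchical model of variables with $d$ values each and an arbitrary group of its symmetries that permutes the variables. A finite combinatorial operation, called folding, gives a dichotomy as $d\to\infty$. If the folding is not proper, every symmetric distribution misses the maximum by at least a constant. If it is proper, a symmetric distribution comes within $O(1/d)$ of the maximum.

For models with pair interactions the criterion is exact: symmetric maximizers exist for infinitely many $d$ if and only if the folding is proper. For each higher interaction order the error $O(1/d)$ cannot be improved in general. The maximal divergence from the multinomial families of higher order is also found up to $O(1/d)$.

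*Key words and phrases.* Information divergence, hierarchical model, exchangeability, multinomial distribution, orthogonal array, Steiner system.

## 1. Introduction

Let $n,d\ge2$ and $X=[d]^n$, where $[d]=\{1,\dots,d\}$. Elements of $[n]$ are called *variables*, elements of $[d]$ *letters*, and elements of $X$ *words*. Let $\Delta$ be a nonempty family of nonempty subsets of $[n]$, called *edges*. The maximal size of an edge is denoted by $k$, and edges of size $k$ are called *largest*.

The *hierarchical model* $\mathscr F$ of $\Delta$ consists of the positive probability measures (pm's) on $X$ of the form $\prod_{E\in\Delta}\psi_E(x_E)$. The divergence of a pm $P$ from the model is
$$D(P\|\mathscr F)=\inf_{Q\in\mathscr F}\sum_x P(x)\ln\frac{P(x)}{Q(x)} .$$

Let $\mathsf G$ be a group of permutations of $[n]$ that map edges to edges. A pm $P$ is *$\mathsf G$-exchangeable* if $P(x\circ g)=P(x)$ for all $x\in X$ and $g\in\mathsf G$. Put
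$$M(d)=\max_P D(P\|\mathscr F),\qquad M_{\mathsf G}(d)=\max_{P\ \mathsf G\text{-exchangeable}}D(P\|\mathscr F).$$

The maximization problem is due to Ay [3]. Ay and Knauf [4] solved it for the independence model with equal alphabets. Matúš [15] bounded the maximum for hierarchical models and related tightness of the bound to matroids and secret sharing. In the present setting,
$$M(d)\le (n-k)\ln d,\quad\text{with equality for all large } d, \tag{1}$$
see Section 2.

Juríček [10] used the fact that one of the maximizers of Ay and Knauf is exchangeable to solve the problem for the multinomial family. His reduction works whenever a $\mathsf G$-exchangeable maximizer exists, that is, whenever $M_{\mathsf G}(d)=M(d)$. It was taken up in [16] and applied to box models in [2]. In [10, Section 5] he asked when such a maximizer exists, and singled out hierarchical models. This is the question addressed here.

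### 1.1 Formulation of the main results

Write $\mathsf Hi$ for the orbit of a variable $i$ under a subgroup $\mathsf H\le\mathsf G$. Call $\mathsf H$ *saturated* if for every $g\in\mathsf G$ and every largest edge $S$,
$$g(i)\in\mathsf Hi\ \text{ for all } i\in S\quad\Longrightarrow\quad g\in\mathsf H .$$
The group $\mathsf G$ is saturated, and so are intersections and conjugates of saturated subgroups. Hence there is a smallest saturated subgroup $\mathsf N$, and it is normal.

*Folding* identifies the variables within each orbit of $\mathsf N$. It is *proper* if no edge contains two distinct variables of the same $\mathsf N$-orbit. This condition does not involve $d$, and Lemma 2.2 gives a procedure for checking it.

Asymptotic statements refer to $d\to\infty$ with $\Delta$ and $\mathsf G$ fixed.

**Theorem 1.1 (Folding criterion)**

(i) *If the folding is not proper, then $M_{\mathsf G}(d)\le(n-k)\ln d-\frac1{6n}$ for every $d\ge2$. In particular, no maximizer is $\mathsf G$-exchangeable when $d$ is large.*

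(ii) *If the folding is proper, then $M_{\mathsf G}(d)=(n-k)\ln d-O(1/d)$.*

(iii) *If the folding is proper and $k\le2$, there is an $m$ such that a $\mathsf G$-exchangeable maximizer exists for all large $d\equiv1\pmod m$.*

(iv) *If the folding is proper and $\mathsf G/\mathsf N$ acts freely on the set of $\mathsf N$-orbits, a $\mathsf G$-exchangeable maximizer exists for infinitely many $d$.*

(v) *For every $k\ge3$ there are $\Delta$ and $\mathsf G$ with proper folding and $c>0$ such that $M(d)-M_{\mathsf G}(d)\ge c/d$ for all large $d$.*

Thus $M(d)-M_{\mathsf G}(d)\to0$ if and only if the folding is proper. For $k\le2$, exchangeable maximizers exist for infinitely many $d$ under exactly the same condition. For $k=1$ every folding is proper, which accounts for the success of the reduction in [10].

The second result concerns the *$k$-interaction model*, whose edges are all the $k$-subsets of $[n]$. Here $\mathsf G$ may be any subgroup of the symmetric group $\mathsf S_n$, and the folding is proper for $k\ge 2$ exactly when no $g\neq1$ fixes $k$ variables.

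**Theorem 1.2 (The $k$-interaction model)** *Let $2\le k\le n-2$.*

(i) *If $\mathsf G$ is transitive on $k$-sets and the pointwise stabilizer of a $k$-set has order $h$, then*
$$M_{\mathsf G}(d)=(n-k)\ln d-\ln h+O(1/d).$$

(ii) *If some $g\ne1$ in $\mathsf G$ fixes three variables, no maximizer is $\mathsf G$-exchangeable when $d$ is large.*

(iii) *For every $\mathsf G$ and every $d\ge2$,*
$$\frac{\ln|\mathsf G|}{35\ln n}-k\ln(nd)\ \le\ M(d)-M_{\mathsf G}(d)\ \le\ \ln|\mathsf G| .$$

**Remark 1.3** The *multinomial family of order $k$* consists of the pm's on count vectors $z$ proportional to $\binom nz e^{p(z)}$, where $p$ is a polynomial of degree at most $k$. It is the image of the exchangeable part of the $k$-interaction model under counting of letters. By [10, Corollary 2.6] and Theorem 1.2(i), for $2\le k\le n-2$ the maximal divergence from it is
$$(n-k)\ln d-\ln\,(n-k)!+O(1/d).$$
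For $k=1$ the value is $(n-1)\ln d$ by [10], with no factorial correction.

The constructions use the hypergraph decomposition theorems of Wilson [18], Glock, Kühn, Lo and Osthus [8] and Keevash [11], and a version of the block spreading method of Wilson and Blanchard [5]. General theories of coloured and directed designs are given in [12, 13]. For the complete graph, Theorem 1.1(iii) concerns conjugate invariant orthogonal arrays, a classical subject (see [14]), and no novelty is claimed for that case. Losses caused by full exchangeability were observed for neural complexity in [6] and for minimum entropy distributions in [1].

## 2. Preliminaries

### 2.1 Entropy inequalities

Let $\xi=(\xi_1,\dots,\xi_n)$ be the coordinates on $X$, let $H$ denote entropy, and let $U$ denote a uniform pm. Among the pm's having the same marginals as $P$ on all edges there is a unique one of maximal entropy. It is the *projection* $Q$ of $P$, and
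$$D(P\|\mathscr F)=H(Q)-H(P),$$
see [7, 15]. Consequently,
$$D(P\|\mathscr F)\ge H(R)-H(P)\quad\text{whenever $R$ and $P$ have the same edge marginals.} \tag{2}$$

Put
$$\delta=(n-k)\ln d-D(P\|\mathscr F),\qquad \kappa_i=\ln d-H_Q(\xi_i\mid\xi_{[n]\setminus i})\ge0 .$$

**Lemma 2.1** *Let $S$ be a largest edge.*

(a) *$\delta\ge H_P(\xi\mid\xi_S)$, and $\delta\ge H_P(\xi\mid\xi_S)+\kappa_i$ for $i\notin S$.*

(b) *$D(Q\|U)\le\sum_i\kappa_i$.*

(c) *If $i\ne j$ lie in a common edge and $\varepsilon=P(\xi_i=\xi_j)$, then for every $t\ge0$,*
$$\kappa_i\ \ge\ \ln d-H_Q(\xi_i\mid\xi_j)\ \ge\ \max\{2(\varepsilon-1/d)^2,\ t\varepsilon-e^t/d\}.$$

*Proof.* The marginals of $P$ and $Q$ on $S$ agree, so
$$D(P\|\mathscr F)=H_Q(\xi\mid\xi_S)-H_P(\xi\mid\xi_S).$$
The first term is at most $(n-k)\ln d$. If $i\notin S$, the chain rule with $\xi_i$ placed last improves this bound by $\kappa_i$. This proves (a). The chain rule also gives (b).

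The middle expression in (c) is $D(Q_{ij}\|U\times Q_j)$. The event $\xi_i=\xi_j$ has probabilities $\varepsilon$ and $1/d$ under these two pm's. Apply Pinsker's inequality and the variational inequality
$$D(R\|R')\ge \mathrm E_R f-\ln \mathrm E_{R'}e^f, \tag{3}$$
with $f$ equal to $t$ times the indicator of the event. □

Part (a) contains the inequality in (1).

### 2.2 Computing the folding

Start with $\mathsf H_0=\{1\}$. Given $\mathsf H_{t-1}$, look for $g_t\in\mathsf G$ and a largest edge $S_t$ such that

- $g_t(i)\in\mathsf H_{t-1}i$ for all $i\in S_t$, and
- $g_t$ does not preserve every orbit of $\mathsf H_{t-1}$.

If such a pair exists, put $\mathsf H_t=\langle\mathsf H_{t-1},g_t\rangle$. Each step lowers the number of orbits, so the procedure stops at some $\mathsf H_r$ with $r\le n-1$.

**Lemma 2.2** *The groups $\mathsf H_r$ and $\mathsf N$ have the same orbits. A variable lying in every largest edge is fixed by $\mathsf N$.*

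*Proof.* By induction and saturation, $\mathsf H_t\le\mathsf N$ for all $t$. The elements of $\mathsf G$ that preserve every orbit of $\mathsf H_r$ form a group with the same orbits as $\mathsf H_r$. This group is saturated because the procedure has stopped, so it contains $\mathsf N$.

The pointwise stabilizer of the intersection of all largest edges is saturated directly by definition, so it also contains $\mathsf N$. □

### 2.3 Symmetric designs

A set $C\subseteq[d]^n$ is an *MDS code of dimension $k$* if its restriction to every $k$-set of variables is a bijection onto $[d]^k$. Reed–Solomon codes are examples for prime powers $d\ge n$. The following results are quoted.

**Theorem 2.3**

(a) *For fixed $1\le k\le n$, MDS codes of dimension $k$ in $[d]^n$ exist for all large $d$.*

(b) *Let $F$ be a nonempty $k$-uniform hypergraph. For $0\le i<k$ let $\gamma_i$ be the greatest common divisor of the degrees of the $i$-sets of its vertices. If $d$ is large and $\gamma_i$ divides $\binom{d-i}{k-i}$ for all $i<k$, then the $k$-subsets of $[d]$ can be partitioned into the edge sets of copies of $F$.*

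Part (a) is [11, Theorem 1.7] applied to a complete blow-up of the complete $k$-uniform hypergraph. For part (b) see [8] or [11, Theorem 1.5]. The uniform pm on an MDS code has uniform edge marginals and entropy $k\ln d$. So (a) and (2) give the equality in (1).

The next lemma is the spreading step. Below, $K$ ranges over the $k$-subsets of $[n]$.

**Lemma 2.4** *Let $2\le k\le n$ and $\mu\ge1$. There are a finite set $A$, a set $\Lambda$ of size $\mu$, and maps $f_K:A^K\to\Lambda$ with the following property. For every family $\ell=(\ell_K)$ of elements of $\Lambda$ there is a set $L(\ell)\subseteq A^n$ of size $|A|^k/\mu$ such that*

(a) *restriction to $K$ maps $L(\ell)$ bijectively onto $f_K^{-1}(\ell_K)$, for every $K$;*

(b) *the uniform pm on $L(\ell)$ has uniform marginals on all sets of fewer than $k$ coordinates.*

*Proof.* For $\mu=1$ take a Reed–Solomon code. Cartesian products of solutions for $\mu$ and $\mu'$ give a solution for $\mu\mu'$. So assume that $\mu=p$ is prime, and put $\Lambda=\mathbb F_p$.

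For indeterminates $\alpha_1,\dots,\alpha_n$ define vectors $\lambda^K$ by
$$\lambda^K_i=\prod_{j\in K\setminus i}\frac{\alpha_j}{\alpha_j-\alpha_i}\quad(i\in K),\qquad \lambda_i^K=0\quad(i\notin K).$$
For fixed $i$, the fractions $\alpha_j/(\alpha_j-\alpha_i)$ with $j\neq i$ are algebraically independent over $\mathbb F_p$. The entries $\lambda_i^K$ with $K\ni i$ are distinct monomials in them. Hence the vectors $\lambda^K$ are linearly independent over $\mathbb F_p$.

There are only finitely many nontrivial $\mathbb F_p$-combinations of these vectors. So independence persists for some choice of distinct nonzero $\alpha_i$ in a sufficiently large finite field $A$ of characteristic $p$.

Let $\mathrm{Tr}:A\to\mathbb F_p$ be the trace, and set
$$f_K(a)=\mathrm{Tr}\sum_{i\in K}\lambda_i^Ka_i .$$
The trace form is nondegenerate, so these are linearly independent $\mathbb F_p$-functionals on $A^n$. Choose $v\in A^n$ with $f_K(v_K)=\ell_K$ for all $K$, and put
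$$L(\ell)=v+\{(c(\alpha_1),\dots,c(\alpha_n)):\ c\in A[T],\ \deg c<k,\ \mathrm{Tr}\,c(0)=0\}.$$

Polynomials of degree less than $k$ correspond bijectively to their values at $(\alpha_i)_{i\in K}$, and Lagrange's formula gives $c(0)=\sum_{i\in K}\lambda^K_ic(\alpha_i)$. This proves (a). For a uniformly random such polynomial, $c(0)$ and any $k-1$ of the values $c(\alpha_i)$ are independent and uniform. This proves (b). □

**Proposition 2.5** *Let $2\le k\le n$ and $\mathsf G\le\mathsf S_n$. Let $\mathscr S$ be a nonempty $\mathsf G$-invariant family of $k$-sets whose pointwise stabilizers all have the same order $h$. There is an $m$ such that, for all large $d\equiv k-1\pmod m$, some $\mathsf G$-invariant set $C\subseteq[d]^n$ of injective words has these properties:*

(a) *for $S\in\mathscr S$, every injection $S\to[d]$ extends to exactly $h$ words of $C$;*

(b) *for $|T|<k$, the marginal on $T$ of the uniform pm on $C$ is uniform on the injections $T\to[d]$.*

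*Proof.* First a partite version is built, and then copies of it are assembled.

The group $\mathsf G$ acts freely on the bijections $y:[n]\to[n]$ by $y\mapsto y\circ g$. Let $O$ be the set of orbits. Fix a $k$-set $K$. For $S\in\mathscr S$ and a bijection $\sigma:S\to K$, let $O(S,\sigma)$ be the set of orbits that contain an extension of $\sigma$.

There are $(n-k)!$ extensions of $\sigma$. If $y$ is one of them, then $y\circ g$ is another exactly when $g$ fixes $S$ pointwise. So every orbit in $O(S,\sigma)$ contains $h$ extensions, and
$$|O(S,\sigma)|=\mu:=(n-k)!/h .$$

For fixed $K$, two sets $O(S,\sigma)$ and $O(S',\sigma')$ are equal or disjoint. Indeed, suppose that $y$ extends $\sigma$ and $y\circ g$ extends $\sigma'$. Then $g(S')=S$ and $\sigma'=\sigma\circ g|_{S'}$. Hence composition with $g$ carries the extensions of $\sigma$ onto those of $\sigma'$.

Apply Lemma 2.4 with this $\mu$. For each $K$ choose a map $\ell_K:O\to\Lambda$ that is bijective on every $O(S,\sigma)$. Put $L_o=L((\ell_K(o))_K)$ for $o\in O$. Over the alphabet $[n]\times A$ define
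$$C_0=\big\{\big((y_i,a_{y_i})\big)_{i\in[n]}:\ o\in O,\ y\in o,\ a\in L_o\big\}.$$
This is a $\mathsf G$-invariant set of injective words, and each word determines its pair $(y,a)$.

Let $F$ be the $k$-uniform hypergraph on $[n]\times A$ whose edges are the $k$-sets with distinct first coordinates. Every word of $C_0$ maps every $k$-set of variables onto an edge of $F$.

Conversely, a bijection from $S\in\mathscr S$ onto an edge of $F$ is given by some $\sigma:S\to K$ and some $b\in A^K$. Exactly one $o\in O(S,\sigma)$ has $\ell_K(o)=f_K(b)$. For this $o$, exactly one $a\in L_o$ restricts to $b$, and exactly $h$ elements $y\in o$ extend $\sigma$. Thus the bijection has exactly $h$ extensions in $C_0$.

For a uniformly random word of $C_0$, the bijection $y$ is uniform because all $L_o$ have the same size. By Lemma 2.4(b), its restriction to a set $T$ with $|T|<k$ is therefore distributed as the first $|T|$ entries of a uniformly random ordered edge of $F$.

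Take $m=k!\prod_{i<k}\gamma_i$, with $\gamma_i$ as in Theorem 2.3(b). If $m$ divides $d-k+1$, then $\gamma_i$ divides
$$\binom{d-i}{k-i}=\frac{(d-i)\cdots(d-k+1)}{(k-i)!}.$$
So for large such $d$, the $k$-subsets of $[d]$ are partitioned into copies of $F$.

Place a copy of $C_0$ on each copy of $F$, and let $C$ be the union. The union is disjoint, since the letters of a word on $S$ identify the copy. Property (a) follows. A random ordered edge of a random copy is a uniformly random ordered $k$-subset of $[d]$, which gives (b). □

## 3. Proof of Theorem 1.1

**Proof of (i).** Let $i\ne j$ lie in one edge and in one $\mathsf N$-orbit. Let $P$ be $\mathsf G$-exchangeable, and put $\varepsilon=P(\xi_i=\xi_j)$.

Suppose first that $\varepsilon\ge3/4$. By Lemma 2.2, some largest edge omits $i$. Lemma 2.1(a),(c) then give
$$\delta\ge\kappa_i\ge2(3/4-1/2)^2=\frac18>\frac1{6n}.$$

Now suppose that $\varepsilon<3/4$, and use the pairs $(g_t,S_t)$ of Section 2.2. Let $B_t$ be the set of words $x$ such that $x\circ g_t\neq x$ although these two words agree on $S_t$. The two words have equal probability. So on $B_t$ the conditional probability of $x$ given $x_{S_t}$ is at most $1/2$, and
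$$\delta\ge H_P(\xi\mid\xi_{S_t})\ge P(B_t)\ln2 .$$

Consider a word $x$ outside $B_1\cup\dots\cup B_r$. If $x$ is constant on the orbits of $\mathsf H_{t-1}$, then $x\circ g_t$ agrees with $x$ on $S_t$. Hence $x\circ g_t=x$, and $x$ is constant on the orbits of $\mathsf H_t$. By induction and Lemma 2.2, $x_i=x_j$. Therefore
$$\frac14<1-\varepsilon\le\sum_{t=1}^rP(B_t)\le\frac{(n-1)\delta}{\ln2}.$$
Since $\frac{\ln 2}4>\frac16$, again $\delta>\frac1{6n}$. The last assertion of (i) follows from (1).

**The folded model.** In (ii)–(iv) the folding is proper. If $k=1$, the uniform pm on the constant words is exchangeable and has divergence $(n-1)\ln d$ for every $d$, as in [4, 10]. So assume that $k\ge2$.

Let $V$ be the set of $\mathsf N$-orbits and $\pi:[n]\to V$ the quotient map. By properness, $\pi$ is injective on every edge. The group $\Gamma=\mathsf G/\mathsf N$ acts on $V$ and preserves the family $\mathscr S$ of images of largest edges.

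If $g\in\mathsf G$ fixes such an image pointwise, then $g\in\mathsf N$ by saturation. Thus $\Gamma$ acts faithfully, and all members of $\mathscr S$ have trivial pointwise stabilizer.

A $\Gamma$-invariant set $C\subseteq[d]^V$ gives a $\mathsf G$-invariant set $\{x\circ\pi:x\in C\}$ of the same size. Let $P_C$ be the uniform pm on the latter. Its marginal on an edge $E$ is the marginal of the uniform pm on $C$ on $\pi(E)$.

**Proof of (ii).** Apply Proposition 2.5 to $\Gamma$ and $\mathscr S$, with $h=1$. For large $d$ it gives a set $C$ over an alphabet $[e]$ with $d-m<e\le d$, and $|C|=e(e-1)\cdots(e-k+1)$.

Every edge marginal of $P_C$ is uniform on the injections into $[e]$. The uniform pm on the injective words of $[e]^n$ has the same edge marginals. By (2),
$$D(P_C\|\mathscr F)\ \ge\ \ln\big[(e-k)(e-k-1)\cdots(e-n+1)\big]=(n-k)\ln d-O(1/d).$$
The upper bound is (1).

**Proof of (iii).** Let $k=2$ and let $d\equiv1\pmod m$ be large, so that $e=d$. Adjoin the $d$ constant words to $C$. The enlarged set is $\Gamma$-invariant and has $d^2$ words. On each member of $\mathscr S$ it shows every pair of letters exactly once, and on each point of $V$ it shows all letters equally often.

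So $P_C$ has uniform edge marginals. By (2) with $R=U$, it attains $(n-2)\ln d$.

**Proof of (iv).** Let $q\ge|V|$ be a prime power, and let $Y\subseteq\mathbb F_q^V$ be a Reed–Solomon code of dimension $k$. Choose representatives of the $\Gamma$-orbits on $V$. By freeness, every $v\in V$ is uniquely of the form $\beta v_0$ with $\beta\in\Gamma$ and $v_0$ a representative.

For $c=(c^\gamma)_{\gamma\in\Gamma}\in Y^\Gamma$, define a word $x(c)$ over the alphabet $\mathbb F_q^\Gamma$ by
$$x(c)_{\beta v_0}=\big(c^{\beta\eta}_{\eta^{-1}v_0}\big)_{\eta\in\Gamma}.$$
The letter at $v$ lists the symbols $c^\gamma_{\gamma^{-1}v}$, $\gamma\in\Gamma$, in an order depending only on $v$. So the letters at any $k$ points of $V$ amount to $k$ distinct coordinates of each $c^\gamma$. Hence $C=\{x(c)\}$ is an MDS code of dimension $k$ with $d=q^{|\Gamma|}$.

For $g\in\Gamma$ one has $x(c)\circ g=x(\tilde c)$, where $\tilde c^{\gamma}=c^{g\gamma}$. Thus $C$ is $\Gamma$-invariant. The pm $P_C$ has uniform edge marginals and entropy $k\ln d$, so it attains (1).

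**Proof of (v).** Take the $k$-interaction model with $n=k+2$, and let $\mathsf G$ be generated by the cycle $g=(1\,2\,3)$. The nonidentity elements fix only $k-1$ variables. So $\mathsf N$ is trivial and the folding is proper.

Let $P$ be $\mathsf G$-exchangeable and $B=\{x:x_1=x_2\ne x_3\}$. For $x\in B$, the words $x$ and $x\circ g$ are distinct and agree on the largest edge $\{1,4,\dots,n\}$. As in (i), this gives $\delta\ge P(B)\ln2$. Since $k\ge3$, also $Q(B)=P(B)$.

Put $u=U(B)=(d-1)/d^2$. Use Lemma 2.1(a),(b), and then (3) with $f=-\ln2$ on $B$ and $f=0$ elsewhere:
$$n\delta\ \ge\ D(Q\|U)\ \ge\ -Q(B)\ln2-\ln(1-u/2)\ \ge\ -\delta+u/2 .$$
Hence $\delta\ge\dfrac{d-1}{2(n+1)d^2}$, and (1) completes the proof. □

## 4. Proof of Theorem 1.2

**Proof of (i).** Apply Proposition 2.5 to the family of all $k$-sets, and argue as for Theorem 1.1(ii). The set $C$ is now $h$ times larger, which gives the lower bound.

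For the upper bound, let $P$ be $\mathsf G$-exchangeable. Choose $i\neq j$ maximizing $\varepsilon=P(\xi_i=\xi_j)$, and a $k$-set $S$ omitting $i$. The word $\xi$ is injective with probability at least $1-\binom n2\varepsilon$. An injective word has $h$ distinct, equally probable images under the pointwise stabilizer of $S$, and they all agree on $S$. Therefore
$$H_P(\xi\mid\xi_S)\ge\Big(1-\tbinom n2\varepsilon\Big)\ln h .$$
Lemma 2.1(a),(c) with $t=\binom n2\ln h$ gives $\delta\ge\ln h-h^{\binom n2}/d$.

**Proof of (ii).** Suppose that $d$ is large and $P$ is an exchangeable maximizer. Then $\delta=0$ by (1). By Lemma 2.1, $Q=U$ and $H_P(\xi\mid\xi_S)=0$ for all $k$-sets $S$. So the support $C$ of $P$ is a $\mathsf G$-invariant MDS code of dimension $k$.

Let $g\ne1$ have $f\ge3$ fixed points, and put $s=\max(k-f,0)$. List the moved points cycle by cycle, each cycle in its cyclic order, as $i_1,i_2,\dots$. There are at least $s+2$ of them, because $n\ge k+2$.

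Prescribe the letter $2$ at $i_{s+2}$ and the letter $1$ at $g(i_{s+2})$. If $s>0$, also prescribe the letter $1$ at $i_1,\dots,i_{s+1}$. These are consistent conditions on at most $k$ variables, so some $x\in C$ satisfies them.

The codewords $x$ and $x\circ g$ agree at the fixed points of $g$ and at $i_1,\dots,i_s$, hence in at least $k$ positions. But they differ at $i_{s+2}$, a contradiction.

**Proof of (iii).** Average a maximizer $P$ and its projection $Q$ over $\mathsf G$. The averages have the same edge marginals as each other. The entropy of $Q$ does not decrease, and that of $P$ increases by at most $\ln|\mathsf G|$. With (2), this gives the upper bound.

The pm's with uniform $k$-marginals form a polytope defined in the nonnegative orthant by at most $(nd)^k$ equations. A vertex of it has at most $(nd)^k$ atoms. So $M(d)\ge n\ln d-k\ln(nd)$ by (2).

Now let $P$ be exchangeable and attain $M_{\mathsf G}(d)$. Then
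$$b:=H(P)+D(Q\|U)=n\ln d-M_{\mathsf G}(d)\ \le\ M(d)-M_{\mathsf G}(d)+k\ln(nd). \tag{4}$$

Join $i\neq j$ when $P(\xi_i=\xi_j)\ge3/4$, and let $w$ be the number of non-isolated vertices of this graph. A spanning forest has at least $w/2$ edges. By Lemma 2.1(c) and the chain rule along the forest, each of these edges contributes at least $1/8$ to $D(Q\|U)$. Hence $w\le16b$.

Take $s=\lceil8\ln n\rceil$ independent samples from $P$. A pair that is not joined agrees in all samples with probability at most $(3/4)^s\le n^{-2}$. With probability at least $1/2$ this happens for no such pair. In that event a permutation preserving all samples fixes every isolated vertex, so there are at most $n^w$ such permutations.

The joint law of the samples is $\mathsf G$-invariant. Its entropy is therefore at least the expected logarithm of the orbit size:
$$sH(P)\ge\tfrac12(\ln|\mathsf G|-w\ln n).$$
Thus $\ln|\mathsf G|\le2sb+16b\ln n\le35\,b\ln n$, and (4) gives the lower bound. □

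## 5. Examples

Table 1 lists some applications of Theorem 1.1. In rows 2–6 the edges of the model are the edges of the graph.

**Table 1.** Foldings

| | Model | $\mathsf G$ | Folding proper? |
|---|---|---|---|
| 1 | independence | any | yes |
| 2 | complete graph | any | iff no $g\ne1$ fixes two variables |
| 3 | cycle | dihedral | yes, $\mathsf N=\{1\}$ |
| 4 | Paley graph | $v\mapsto av+b$, $a$ a nonzero square | yes, $\mathsf N=\{1\}$ |
| 5 | Petersen graph | $\mathsf A_5$ or $\mathsf S_5$ | no |
| 6 | square lattice on $\mathbb Z_L^2$, $L\ge3$ | generated by translations and symmetries of the square | iff $L$ is even |
| 7 | any translation invariant model on a finite group | translations | yes, and (iv) applies |

In row 5, the permutation $(1\,2)(3\,4)$ fixes two adjacent vertices. So $\mathsf N$ contains $\mathsf A_5$ and is transitive.

In row 6, the reflections in rows and columns lie in $\mathsf N$, so the translations by $(2,0)$ and $(0,2)$ do too. These act transitively when $L$ is odd. When $L$ is even, the kernel of the action on the four parity classes is saturated, and each class is an independent set.

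**Example 5.1** For $n=4$ and $k=2$, the value in Remark 1.3 can be found exactly. Let $d\equiv1,4\pmod{12}$, so that a Steiner system $S(2,4,d)$ exists [9]. Let $c(x)$ count the pairs $i<j$ with $x_i=x_j$, and put $Z(\tau)=\sum_x\tau^{c(x)}$. Then
$$M_{\mathsf S_4}(d)=\sup_{\tau>0}\ \ln\frac{Z(\tau)}{2d(d-1)+d\tau^6}. \tag{5}$$

To prove this, let $P_\varepsilon$ give mass $\varepsilon$ uniformly to the constant words, and mass $1-\varepsilon$ uniformly to the $2d(d-1)$ ordered blocks. Let $P$ be exchangeable, with pair marginal $W$ and $\varepsilon=P(\xi_1=\xi_2)$. Swapping the last two variables shows that
$$H(P)\ge H(W)+(1-\varepsilon)\ln2 .$$

Let a bar denote averaging over all permutations of the letters. By data processing,
$$H(\bar Q)-H(Q)=D(Q\|\bar Q)\ge D(W\|\bar W)=H(\bar W)-H(W).$$
Both $P_\varepsilon$ and $\bar Q$ have pair marginals $\bar W$, and $H(P_\varepsilon)=H(\bar W)+(1-\varepsilon)\ln2$. Consequently,
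$$D(P\|\mathscr F)\le H(\bar Q)-H(P_\varepsilon)\le D(P_\varepsilon\|\mathscr F).$$

Put $Q_\tau=\tau^{c}/Z(\tau)\in\mathscr F$. For $0<\varepsilon<1$, the pm $P_\varepsilon$ is some $Q_\tau$ conditioned on the constant words and ordered blocks. So its divergence from $\mathscr F$ is at most the logarithm in (5) at that $\tau$. The endpoints follow by continuity.

Conversely, each $Q_\tau$ is the projection of the $P_\varepsilon$ with the same pair marginals. The divergence between them is at least $-\ln Q_\tau(\operatorname{supp}P_\varepsilon)$, which is the logarithm in (5).

Thus an optimal exchangeable pm is a mixture of the maximizer of [10] with a Steiner system.

## 6. Discussion

Theorem 1.1(i),(ii) also cover alphabets of sizes $d^{a_i}$, with positive integers $a_i$ constant on the orbits of $\mathsf G$. It suffices to split the variable $i$ into $a_i$ variables and apply the criterion to the resulting hypergraph.

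Two parts of Juríček's question are not settled here. First, for $k\ge3$ the folding decides whether the loss $M(d)-M_{\mathsf G}(d)$ tends to zero, but not whether it ever vanishes. Theorem 1.1(iv) gives a sufficient condition for that, and Theorem 1.2(ii) gives an additional obstruction, caused by words with repeated letters.

Second, small alphabets can behave differently. Rauh [17] found that the pair interaction model of four binary variables has an $\mathsf S_4$-exchangeable maximizer, although its folding is not proper. This is possible because the bound (1) is not attained there. Theorem 1.2(iii) limits such behaviour for every alphabet. For $2\le k\le n-2$, a group admitting an exchangeable maximizer from the $k$-interaction model has order at most $\exp(35k\ln n\,\ln(nd))$, whereas for $k=1$ the whole symmetric group admits one.

## References

[1] ALBANNA, B. F., HILLAR, C., SOHL-DICKSTEIN, J., DEWEESE, M. R.: *Minimum and maximum entropy distributions for binary systems with known means and pairwise correlations*. arXiv:1209.3744.

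[2] ALEXANDR, Y., HOŞTEN, S.: *Maximum information divergence from linear and toric models*. arXiv:2308.15598.

[3] AY, N.: *An information-geometric approach to a theory of pragmatic structuring*. Ann. Probab. **30** (2002), 416–436.

[4] AY, N., KNAUF, A.: *Maximizing multi-information*. Kybernetika **42** (2006), 517–538.

[5] BLANCHARD, J. L.: *A construction for orthogonal arrays with strength $t\ge3$*. Discrete Math. **137** (1995), 35–44.

[6] BUZZI, J., ZAMBOTTI, L.: *Mean mutual information and symmetry breaking for finite random fields*. Ann. Inst. H. Poincaré Probab. Statist. **48** (2012), 343–367.

[7] CSISZÁR, I., MATÚŠ, F.: *Information projections revisited*. IEEE Trans. Inform. Theory **49** (2003), 1474–1490.

[8] GLOCK, S., KÜHN, D., LO, A., OSTHUS, D.: *The existence of designs via iterative absorption: hypergraph $F$-designs for arbitrary $F$*. Mem. Amer. Math. Soc. **284** (2023), no. 1406.

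[9] HANANI, H.: *The existence and construction of balanced incomplete block designs*. Ann. Math. Statist. **32** (1961), 361–386.

[10] JURÍČEK, J.: *Maximization of the information divergence from multinomial distributions*. Acta Univ. Carolin. Math. Phys. **52** (2011), 27–35.

[11] KEEVASH, P.: *The existence of designs II*. arXiv:1802.05900.

[12] KEEVASH, P.: *Coloured and directed designs*. arXiv:1807.05770.

[13] LAMKEN, E. R., WILSON, R. M.: *Decompositions of edge-colored complete graphs*. J. Combin. Theory Ser. A **89** (2000), 149–200.

[14] LINDNER, C. C., MULLIN, R. C., HOFFMAN, D. G.: *The spectra for the conjugate invariant subgroups of $n^2\times4$ orthogonal arrays*. Canad. J. Math. **32** (1980), 1126–1139.

[15] MATÚŠ, F.: *Divergence from factorizable distributions and matroid representations by partitions*. IEEE Trans. Inform. Theory **55** (2009), 5375–5381.

[16] MONTÚFAR, G., RAUH, J., AY, N.: *Maximal information divergence from statistical models defined by neural networks*. arXiv:1303.0268.

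[17] RAUH, J.: *Finding the maximizers of the information divergence from an exponential family*. IEEE Trans. Inform. Theory **57** (2011), 3236–3247.

[18] WILSON, R. M.: *Decompositions of complete graphs into subgraphs isomorphic to a given graph*. Proc. Fifth British Combinatorial Conference, Congr. Numer. **15** (1976), 647–659.
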